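# The Price of Splitting with Hamilton–Jacobi-based Proximals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamilton–Jacobi-based proximal (HJ-Prox) estimates a proximal operator from sampled function values. Di, Chi and Wu Fung (2026) proved that splitting algorithms built on it converge, and they recommend splitting the objective and keeping exact steps where possible. We determine how far tuning can improve these algorithms on sums of two convex Lipschitz functions. Suppose that the dimension $n$ is large and the relative accuracy $\varepsilon$ is small, but not exponentially small in $n$. Douglas–Rachford splitting, with both proximals sampled at common parameters, needs $\Theta(n\varepsilon^{-2}+n^{2/3}\varepsilon^{-8/3})$ evaluations in the worst case to produce an $\varepsilon$-accurate iterate. If the second function is handled by an exact proximal or gradient step, the cost rises to $\Theta(n\varepsilon^{-2}+n^{1/2}\varepsilon^{-3})$. Without splitting, $O(n\varepsilon^{-2})$ evaluations suffice. The lower bounds hold for every adaptive choice of step sizes, smoothing parameters and sample sizes, even one made with full knowledge of the objective. Constant parameters attain them.

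## 1. Introduction

HJ-Prox replaces a proximal step by a weighted average of Gaussian samples (Osher et al., 2023). It therefore lets a splitting algorithm run on functions that can only be evaluated. Di et al. (2026) established almost sure convergence of such algorithms when the sample size grows rapidly. They also argued that splitting makes sampling easier. In their experiment on this question, a hybrid method with one exact proximal does best, the fully sampled splitting comes second, and the unsplit method comes last. They ask for tighter bounds and propose adapting the sample size and smoothing parameter jointly.

We find the best worst-case performance that any such adaptation can achieve. At high accuracy, the three methods come in the opposite order. The cause is self-normalization: a sampled proximal scales its function by a factor that depends on the function. This only changes the step size of an unsplit method, but it changes the problem that a splitting method solves.

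### 1.1. Contributions

Our results concern convex Lipschitz functions and the iterates of the algorithms in Section 2. The lower bounds require $n$ to exceed, and $\varepsilon$ to lie below, absolute constants.

- We construct one instance that is hard for every tuning rule using at most $e^{c_0n}$ samples per call, where $c_0>0$ is an absolute constant. The step size and smoothing parameter are arbitrary, but the two calls of an iteration share their parameters (Theorem 3.3).
- For $\varepsilon\ge e^{-c_0n/4}$, we find the optimal number of evaluations up to absolute constants, for both fully sampled and hybrid splitting (Corollary 3.5).
- With a fixed number $2\le N\le e^{c_0n}$ of samples per call, we show that fully sampled Douglas–Rachford splitting needs order $\varepsilon^{-3}$ iterations as $\varepsilon\to0$. Order $\varepsilon^{-2}$ suffices without splitting. Hybrid methods have a worst-case error floor of order $1/N$ (Corollary 3.6).

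## 2. Background

We consider

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),$$

where $f$ and $g$ are convex and $L$-Lipschitz. The starting point $z_0$ lies within distance $R$ of a minimizer $x^*$. A point $x$ is an *$\varepsilon$-solution* if $F(x)-F(x^*)\le\varepsilon LR$.

### 2.1. HJ-Prox and the Algorithms

Given $t,\delta>0$ and a sample size $N$, draw independent points $y_1,\dots,y_N\sim\mathcal N(x,t\delta I)$ and set

$$\widehat{\operatorname{prox}}_{tf}(x)=\sum_{i=1}^Nw_iy_i,\qquad w_i=\frac{e^{-f(y_i)/\delta}}{\sum_je^{-f(y_j)/\delta}}.$$

We compare three ways to use this estimator.

**No splitting.** The proximal point method (HJ-PPM) is $z_{k+1}=\widehat{\operatorname{prox}}_{t_kF}(z_k)$.

**Fully sampled splitting.** Douglas–Rachford splitting (HJ-DRS) is

$$x_{k+1/2}=\widehat{\operatorname{prox}}_{t_kf}(z_k),\qquad x_{k+1}=\widehat{\operatorname{prox}}_{t_kg}(2x_{k+1/2}-z_k),\qquad z_{k+1}=z_k+x_{k+1}-x_{k+1/2}.$$

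This is also sampled Davis–Yin splitting with a zero smooth term, so its lower bounds apply to that method.

**Hybrid splitting.** Hybrid DRS uses the exact $\operatorname{prox}_{t_kg}$ in the second step above. For differentiable $g$, proximal gradient descent (HJ-PGD) is $z_{k+1}=\widehat{\operatorname{prox}}_{t_kf}(z_k-t_k\nabla g(z_k))$. We call these two the *hybrid methods*.

### 2.2. Earlier Work

Naldi et al. (2026) analyze the unsplit iteration at fixed $\delta$. They obtain almost sure convergence under polynomial sample growth, together with oracle complexity bounds. Lauga and Vaiter (2026) study inexact proximal algorithms with nonsummable errors. We know of no earlier lower bound for HJ-Prox splitting under arbitrary tuning.

The order $n\varepsilon^{-2}$ is the familiar rate of two-point zeroth-order methods (Duchi et al., 2015; Shamir, 2017), and it serves here only as a baseline. The $O(1/N)$ bias of self-normalized importance sampling is classical (see Agapiou et al., 2017). A bias of that order also produces $\varepsilon^{-3}$ costs in conditional stochastic optimization (Hu et al., 2020). Bias alone does not give our lower bounds, since a tuning rule could try to exploit it or cancel it across iterations.

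Three tools are borrowed. Integration by parts against Gibbs weights is standard in spin glass theory (Talagrand, 2011). Lemma B.1 adapts the idea of bounding selection bias by a divergence (Russo and Zou, 2016). One-step progress bounds valid for all step sizes are used in the study of evolution strategies (Akimoto et al., 2020; Morinaga et al., 2021).

## 3. Complexity of HJ-Prox-based Operator Splitting

All proofs are in the appendices.

### 3.1. Existing Results

**Theorem 3.1 (Di et al., 2026, Theorem 3.3).** *Let $f$ be convex and $L$-Lipschitz. Put $J=e^{2L^2t/\delta}$ and $M=nt\delta+(2\sqrt{nt\delta}+3Lt)^2$. If $\alpha\in(0,1)$ and $N\ge8J/\alpha$, then with probability at least $1-\alpha$,*

$$\|\widehat{\operatorname{prox}}_{tf}(x)-\operatorname{prox}_{tf}(x)\|\le\sqrt{8JM/(\alpha N)}+\sqrt{nt\delta}.$$

Splitting can reduce the Lipschitz constant that enters $J$, and this is the theoretical argument in its favor. That argument compares upper bounds for a single call at given parameters. We compare whole algorithms, each at its best parameters.

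### 3.2. Lower and Upper Bounds

**Assumption 3.2 (Tuning rule).** Before iteration $k$, a rule chooses $t_k>0$, $\delta_k>0$ and an integer $N_k\ge1$. The choice may depend measurably on $f$, $g$, $\varepsilon$, the entire past, and private randomness. Each call then draws fresh independent samples. The two steps of an iteration use the same parameters.

This includes predetermined schedules, adaptive rules and learned rules.

Let $\tau$ be the number of iterations completed when one of the points $x_{k+1/2},x_{k+1},z_{k+1}$ is first an $\varepsilon$-solution. The *cost* is $Q=\sum_{k<\tau}N_k$, so $f$ and $g$ together are evaluated $Q$ or $2Q$ times. Exact proximals and gradients are free. Define

$$\Psi(N)=\frac nN+\sqrt{\frac n{N\varepsilon}}+\frac n{N^2\varepsilon}.$$

**Theorem 3.3 (Lower bound).** *There are absolute constants $c_0,c_1,\varepsilon_0,n_0>0$ with the following property. For $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $L,R>0$, there is a problem with $g$ linear on which every tuning rule with $N_k\le e^{c_0n}$ satisfies*

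$$\mathbb P\Big(\tau<\infty\ \text{ and }\ \sum_{k<\tau}\Pi(N_k)\le c_1\varepsilon^{-2}\Big)\le\frac14.$$

*Here $\Pi(N)=1/\Psi(N)$ for HJ-DRS, and $\Pi(N)=\mathbf 1\{N\ge c_1/\varepsilon\}/\Psi(N)$ for the hybrid methods.*

**Theorem 3.4 (Upper bound).** *Let $0<\varepsilon\le1$ and $2\le N\le e^n$. For each method there are constant parameters $t,\delta$, depending only on $n,N,\varepsilon,L,R$, such that on every problem, with $N$ samples per call and with probability at least $3/4$:*

1. *HJ-PPM has $\tau\le C(\sqrt n+n/N)\varepsilon^{-2}$.*
2. *HJ-DRS has $\tau\le C(\sqrt n+\Psi(N))\varepsilon^{-2}$.*
3. *The hybrid methods satisfy the bound in item 2, provided $N\ge512/\varepsilon$.*

*The constant $C$ is absolute.*

Let $Q^*$ be the least budget such that, on every problem, some tuning rule achieves $Q\le Q^*$ with probability at least $1/2$. No cap on $N_k$ is imposed in this definition.

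**Corollary 3.5 (Total evaluations).** *For $n\ge n_0$ and $e^{-c_0n/4}\le\varepsilon\le\varepsilon_0$, the following hold with absolute constants.*

| Method | $Q^*$ | Sample size attaining the bound |
|---|---|---|
| HJ-PPM | $O(n\varepsilon^{-2})$ | $2$ |
| HJ-DRS | $\Theta(n\varepsilon^{-2}+n^{2/3}\varepsilon^{-8/3})$ | $\lceil\min\{1/\varepsilon,(n/\varepsilon)^{1/3}\}\rceil$ |
| Hybrid DRS, HJ-PGD | $\Theta(n\varepsilon^{-2}+n^{1/2}\varepsilon^{-3})$ | $\lceil512/\varepsilon\rceil$ |

**Corollary 3.6 (Bounded sample size).** *Let $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $2\le N\le e^{c_0n}$. Consider tuning rules with $N_k\le N$.*

1. *If $N\le1/\varepsilon$, the optimal worst-case number of HJ-DRS iterations for success probability $1/2$ is*
$$\Theta\Big(\frac n{N^2\varepsilon^3}+\frac{\sqrt{n/N}}{\varepsilon^{5/2}}\Big).$$
2. *If $N<c_1/\varepsilon$, there is a problem on which, under every such rule, a hybrid method never produces an $\varepsilon$-solution with probability at least $3/4$. If $N\ge512/\varepsilon$, constant parameters succeed on every problem with probability at least $3/4$.*

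### 3.3. Why Does Splitting Cost More?

This subsection gives intuition only. Take $L=R=1$, put $\beta=\sqrt{t/\delta}$, and let $s=\mathbb E\sum_iw_i^2$. On average, a call moves by about $-t(1-s)\nabla f$. For small $\beta$, we have $s=(1+O(\beta^2))/N$, where the correction depends on how much $f$ varies across the samples.

HJ-DRS therefore follows $(1-s_f)f+(1-s_g)g$. The leading terms $1/N$ agree, but the two weights can still differ by order $\beta^2/N$. Accuracy $\varepsilon$ forces $\beta^2\lesssim N\varepsilon$.

A small $\beta$ makes the sampling scale $t/\beta$ large compared with the step $t$. Keeping the smoothing error and the noise below $\varepsilon$ then costs

$$\varepsilon^{-2}\Big(\sqrt{nN/\varepsilon}+\frac n{N\varepsilon}\Big)$$

evaluations. Balancing these two terms gives the exponent $8/3$.

A hybrid method follows $(1-s_f)f+g$. Here the leading term $1/N$ does not cancel. This forces $N\gtrsim1/\varepsilon$ and gives the exponent $3$.

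### 3.4. Discussion

The penalty for splitting appears once $\varepsilon$ falls below $n^{-1/2}$. Relative to $n\varepsilon^{-2}$, it is a factor $(n\varepsilon^2)^{-1/3}$ for HJ-DRS and $(n\varepsilon^2)^{-1/2}$ for the hybrid methods. Making one proximal exact can thus increase the cost, because it removes a cancellation between two biases.

These are worst-case statements, and they are compatible with the experiments of Di et al. (2026). For example, a hybrid method can do well when the exactly handled term contains most of the difficulty.

## 4. The Hard Instance

Write $z=(u,v,\theta)\in\mathbb R^d\times\mathbb R^{n-1-d}\times\mathbb R$, where $d=\lfloor(n-1)/2\rfloor$. Let $\eta=24\varepsilon$, and let $a\in(0,1)$ be the absolute constant fixed in Appendix B. Define

$$F(z)=\|u\|+\max\{\|u\|,\eta\|v\|,\eta|\theta|\},\qquad f=F+a\theta,\qquad g=-a\theta.\tag{1}$$

Start at $z_0=(0,v_0,0)$ with $\|v_0\|=4$. The minimizer is $0$, and we may take $L=3$ and $R=4$. Every $\varepsilon$-solution has $\|v\|\le1/2$. Other values of $L$ and $R$ follow by rescaling space and function values, which merely rescales $t$ and $\delta$.

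Each block has a role:

- The block $u$ hides $v$ from widely spread samples. It also makes the weights for $f$ less uniform than those for $g$.
- The block $v$ must be brought near zero, while sampling noise pushes it outward.
- The coordinate $\theta$ accumulates the mismatch between the two steps. Once $|\theta|>\|v\|$, the objective no longer depends on $v$ locally.

A rule could alternate between fast biased steps and noisy corrective steps. To exclude all such strategies, we use a single potential,

$$H(z)=\frac{\varphi(\theta/\|v\|)}{\|v\|^2}.$$

Here $\varphi$ is a fixed smooth function with $\varphi(+\infty)=1$ and $0\le-\varphi'\le1/10$. Its derivative equals $-1/10$ on $[-2,2]$ and vanishes outside $[-3,3]$. Consequently $1\le\varphi\le2$, and $H$ is nonincreasing in both $\theta$ and $\|v\|$.

For one iteration from $z$ to $z^+$, let $I$ indicate that $x_{k+1/2}$ or $x_{k+1}$ has $\|v\|\le1/2$. For HJ-PGD set $I=0$.

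**Proposition 4.1 (One step).** *Let $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $N\le e^{c_0n}$. For each of the three splitting methods on (1), all $t,\delta>0$, and all $z$ with $\|v\|\ge1$,*

$$\mathbb E[H(z^+)+I]\le H(z)+C\varepsilon^2\,\Pi(N).$$

## 5. Limitations and Future Work

The lower bounds concern the algorithms of Section 2, and they are not oracle lower bounds. They do not cover averaged outputs, debiased or non-isotropic estimators, separate parameters for the two calls, or primal–dual methods. We have not optimized the constants, so the theorems make no numerical prediction in a particular dimension. The optimal cost when $\varepsilon$ is exponentially small in $n$ remains open.

## 6. Conclusion

On convex Lipschitz problems, in the range of Corollary 3.5, adaptive tuning improves the worst-case cost of these splitting methods by at most a constant factor over the best constant parameters. At high accuracy, splitting is polynomially more expensive than not splitting, and hybrid splitting is the most expensive. Removing these penalties requires a change to the estimator, the iteration or its output.

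## A. One HJ-Prox Call

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For one call at $x$, write

$$\sigma=\sqrt{t\delta},\qquad\beta=\sigma/\delta,\qquad y_i=x+\sigma\xi_i,\qquad\Lambda=\log(2N),$$

$$Z=\sum_iw_i\xi_i,\qquad S=\sum_iw_i^2,\qquad s=\mathbb ES.$$

Thus $t=\sigma\beta$, and the call returns $x+\sigma Z$.

We use four standard facts. In the first three, $\xi$ is a standard Gaussian vector.

**(G1)** For a Lipschitz vector field $Y$, put $\mathsf D(Y)=\langle\xi,Y\rangle-\operatorname{div}Y$. Then $\mathbb E\mathsf D(Y)=0$ and

$$\mathbb E\mathsf D(Y)^2=\mathbb E\|Y\|^2+\mathbb E\operatorname{tr}((\nabla Y)^2)\le\mathbb E\|Y\|^2+\mathbb E\|\nabla Y\|_F^2$$

(Nualart, 2006, Section 1.3).

**(G2)** If $\psi$ is $\ell$-Lipschitz, then $\mathbb Ee^{\psi(\xi)-\mathbb E\psi(\xi)}\le e^{\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.5). In particular, $\mathbb P(\|\xi\|\ge\sqrt n+x)\le e^{-x^2/2}$ in $\mathbb R^n$. Also $\mathbb E\max_{i\le2N}\|\xi_i\|\le\sqrt n+\sqrt{2\Lambda}$, and $\mathbb E\max_{i\le N}\langle\xi_i,e\rangle^2\le C\Lambda$ for a unit vector $e$.

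**(G3)** For $p\in\mathbb R^d$, we have $\mathbb P(\|p+\xi\|\le x)\le(ex^2/d)^{d/2}$. This is the maximal density multiplied by a bound on the volume of the ball.

**(G4)** Let $\omega$ be uniform on the unit sphere in dimension at least $6$. Then $\mathbb E\|p+x\omega\|^{-j}\le x^{-j}$ for $x>0$ and $j\in\{2,4\}$. Indeed, the expectation is symmetric in $\|p\|$ and $x$, and $\|\cdot\|^{-j}$ is superharmonic.

**Lemma A.1.** *Consider a call on an $\ell$-Lipschitz function $h$. For each unit vector $e$,*

$$\langle Z,e\rangle=D_e-\beta\sum_iw_i(1-w_i)\,\partial_eh(y_i),\qquad\mathbb ED_e=0,\qquad\mathbb ED_e^2\le s(1+\beta^2\ell^2).\tag{2}$$

*Moreover,*

$$\mathbb E\|Z\|^2\le2ns+4\beta^2\ell^2,\qquad1\le Ns\le e^{4\beta^2\ell^2}.\tag{3}$$

*Proof.* Let $A=\operatorname{diag}(w)-ww^\top$. Then $\nabla_{\xi_j}w_i=-\beta A_{ij}\nabla h(y_j)$ almost everywhere. Since $0\preceq A\preceq\operatorname{diag}(w)$, we have $\|A\|_F^2\le S$.

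Apply (G1) to the field $(w_1e,\dots,w_Ne)$. This gives the decomposition in (2), with

$$\mathbb ED_e^2=s+\beta^2\,\mathbb E\sum_{i,j}A_{ij}^2\,\partial_eh(y_i)\,\partial_eh(y_j).$$

The bound in (2) follows. Summing over an orthonormal basis gives $\sum_e\mathbb ED_e^2\le ns+\beta^2\ell^2$, and hence the first bound in (3).

Let $a_i=\exp(-(h(y_i)-\mathbb Eh(y_i))/\delta)$. By Jensen's inequality,

$$1\le NS=\frac{N^{-1}\sum_ia_i^2}{(N^{-1}\sum_ia_i)^2}\le\frac1{N^2}\sum_{i,j}a_i^2a_j^{-2}.$$

By independence and (G2), each summand has expectation at most $e^{4\beta^2\ell^2}$. ∎

## B. Estimates for the Hard Instance

In Appendices B and C, the constants $c,C$ do not depend on $c_0,n_0,\varepsilon_0$. We take $\eta\le1/800$. The symbol $o(1)$ denotes a quantity that becomes uniformly as small as desired when we decrease $c_0$ and then increase $n_0$. Examples are $\Lambda/n$ and $n^CN^Ce^{-cn}$.

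### B.1. A Common Form for the Iterations

Fix $z=(u,v,\theta)$, and put

$$r=\|v\|\ge1,\qquad q=\theta/r,\qquad\rho=\sigma/r,\qquad\mathcal M=r^2\big(H(z^+)+I\big).$$

Subscripts $r$ and $\theta$ denote components along $(0,v/r,0)$ and $e_\theta=(0,0,1)$. Unprimed symbols refer to the call on $f$, and primed symbols to the step on $g$. Every splitting iteration has the form

$$z^+=z+\sigma(Z+Z').$$

In both versions of DRS, $x_{k+1/2}=z+\sigma Z$ and $x_{k+1}=z+\sigma(2Z+Z')$.

In HJ-DRS, linearity of $g$ gives $w_i'\propto e^{a\beta\xi'_{i,\theta}}$ wherever the call is centered. Hence $Z'$ is independent of $Z$. In the hybrid methods, $Z'=a\beta e_\theta$, and we set $S'=s'=0$.

To prove Proposition 4.1 for the hybrid methods, we may replace $Z'$ by

$$Z'=a\min\{\beta,\sqrt n\}\,e_\theta.$$

For hybrid DRS, this can only increase $H(z^+)$, and it leaves $I$ unchanged. For HJ-PGD, we absorb the rest of the gradient step into $z$, which can only decrease $H(z)$. After this reduction, the call on $f$ is always centered at $z+\vartheta e_\theta$ for a deterministic $\vartheta\in[0,\sigma\sqrt n]$.

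### B.2. Progress Forces Unequal Weights

For a set $E$, define

$$m(E)=\beta\,\mathbb E\sum_iw_i(1-w_i)\mathbf 1_E(y_i),\qquad m=m(\mathbb R^n)=\beta(1-s).$$

**Lemma B.1.** *Suppose that the sampled function is Lipschitz and has derivative at least $1$ in the direction $u/\|u\|$ almost everywhere. There is an absolute constant $C_1\ge1$ such that*

$$m^2\le C_1\log(Ns).\tag{4}$$

*For every set $E=\{\|u\|<\psi(v,\theta)\}$ with $\psi$ measurable,*

$$m(E)\le CN\,\mathbb P(y_1\in E)^{1/2}.\tag{5}$$

*Proof.* Let $U=u/\sigma+\xi_{1,u}$, $\nu=\|u\|/\sigma$, and

$$Y=\frac{\langle\xi_{1,u},U\rangle-(d-1)}{\|U\|}.$$

This is $\mathsf D(U/\|U\|)$. The field lies in the Gaussian Sobolev space $W^{1,2}$ for $d\ge3$, so integration by parts applies and $\mathbb EY=0$.

We first show that $\|Y\|_{L^p}\le C\sqrt p$ for $2\le p\le d/8$. By Gaussian and chi-squared moment bounds, the numerator has $L^{2p}$ norm at most $C\sqrt p\,(\nu+\sqrt d)$. By (G3), $1/\|U\|$ has $L^{4p}$ norm at most $C/\sqrt d$. For $\nu>0$, we also have $\mathbb P(\|U\|<\nu/2)\le e^{-\nu^2/8}$. Therefore

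$$\big\|1/\|U\|\big\|_{L^{2p}}\le\frac2\nu+\frac C{\sqrt d}\,e^{-\nu^2/(4d)}\le\frac C\nu.$$

This norm is thus at most $C/(\nu+\sqrt d)$, and Hölder's inequality gives the claim.

Let $\chi\in[0,1]$ be a function of $(\|u\|,v,\theta)$ that is Lipschitz and nonincreasing in $\|u\|$. Integration by parts in $\xi_{1,u}$ gives

$$\mathbb E[w_1\chi(y_1)Y]=\mathbb E\Big\langle\nabla_{\xi_{1,u}}\big(w_1\chi(y_1)\big),\frac U{\|U\|}\Big\rangle\le-\beta\,\mathbb E[w_1(1-w_1)\chi(y_1)].$$

Letting $\chi$ increase to $\mathbf 1_E$ and applying Cauchy–Schwarz proves (5).

Taking $\chi=1$ gives $m\le-\mathbb E[Nw_1Y]$. Note that $\mathbb E[Nw_1]=1$ and $\mathbb E(Nw_1)^2=Ns$. If $Ns\le e^2$, then

$$m\le\|Nw_1-1\|_{L^2}\|Y\|_{L^2}\le C\sqrt{Ns-1}\le C\sqrt{\log(Ns)}.$$

Otherwise, take $p=\log(Ns)\in(2,d/8]$. Interpolation gives $\|Nw_1\|_{L^{p/(p-1)}}\le(Ns)^{1/p}=e$. Hölder's inequality then gives $m\le C\sqrt p$. ∎

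We now fix $a=1/(16\sqrt{C_1})$.

### B.3. Unequal Weights Force a Drift

Let $b=s-1/N$ for HJ-DRS, and $b=s$ for the hybrid methods.

**Lemma B.2.** *We have $\mathbb EZ'_\theta-am\ge amb/2$ and $s'\le s$.*

*Proof.* Consider first a hybrid method. If $\beta\le\sqrt n$, the left side equals $a\beta s\ge ams$. Otherwise it equals $a(\sqrt n-m)$, which is at least $am$ by (4).

For HJ-DRS, (2) gives $\mathbb EZ'_\theta=a\beta(1-s')$. The left side is thus $a\beta(s-s')$, and the first assertion implies the second. The case $N=1$ is trivial, so let $N\ge2$.

If $s\le3/4$, then $m\le\beta\le4m$. By (3) and (4),

$$Ns'\le e^{64a^2m^2}\le(Ns)^{1/4}\le1+\frac{Ns-1}4.$$

Hence $s-s'\ge3b/4$, which suffices.

If $s>3/4$, then $\beta\ge4m$. For fixed samples, $Z'_\theta$ is nondecreasing in $\beta$, because its derivative is $a$ times a weighted variance. We may therefore bound it below by its value at $4m$ in place of $\beta$. Using (3) and (4) again,

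$$\mathbb EZ'_\theta\ge4am\Big(1-\frac{e^{64a^2m^2}}N\Big)\ge4am(1-N^{-3/4})\ge1.6\,am.$$

Since $b\le1$, this finishes the proof. ∎

### B.4. Moments and Noise

Define

$$E_v=\{\|u\|<\eta\|v\|,\ |\theta|\le\|v\|\},\qquad E_\theta=\{\|u\|<\eta|\theta|\},$$

and write $m_v=m(E_v)$ and $m_\theta=m(E_\theta)$. Both sets have the form required in (5). Almost everywhere, $\|\nabla_vf\|\le\eta\mathbf 1_{E_v}$ and $|\partial_\theta f-a|\le\eta\mathbf 1_{E_\theta}$.

**Lemma B.3.** *We have $|\mathbb E(Z_r+Z'_r)|\le\eta m_v$ and $|\mathbb EZ_\theta+am|\le\eta m_\theta$. Moreover,*

$$\mathbb E(Z_r+Z'_r)^2\le C(s\Lambda+\eta^2mm_v),$$

$$\mathbb E(Z_\theta+am)^2+\operatorname{Var}Z'_\theta\le C(s\Lambda+\eta^2mm_\theta).$$

*Proof.* The bounds on the means follow from (2). If $s>3/4$, all the displayed second moments are at most $C\Lambda$, by (G2) and (4).

Suppose $s\le3/4$, so that $\beta\le4m\le C\sqrt\Lambda$. In (2), the term $D_e$ has second moment at most $Cs\Lambda$. The linear term of $f$ contributes $a\beta(S-s)$ to $Z_\theta+am$, and this has second moment at most $\beta^2s$.

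The remaining term is at most $\beta\eta\sum_iw_i(1-w_i)\mathbf 1_E(y_i)$ in absolute value, with $E=E_v$ or $E=E_\theta$. The sum is at most $1$, so the second moment of this term is at most $\beta\eta^2m(E)\le4\eta^2m\,m(E)$.

For a sampled $Z'$, the same argument applies without the last term, using $s'\le s$. For a hybrid method, $Z'$ is deterministic and $Z'_r=0$. ∎

Let $P$ project onto the part of the $v$-block orthogonal to $v$. Its rank is at least $n/3$. Put

$$W=\min\{\|P(Z+Z')\|^2,\ n\}.$$

**Lemma B.4.** *We have $\mathbb EW\ge cns$. For every event $\mathcal B$,*

$$\mathbb E[\mathcal M\mathbf 1_{\mathcal B}]\le CN^3\rho^{-2}\,\mathbb P(\mathcal B)^{1/2}.\tag{6}$$

*Proof.* Condition on everything except the directions of the vectors $P\xi_i$ and $P\xi'_i$. This fixes all the weights. Thus $P(Z+Z')=\sum_jb_j\omega_j$, where the $\omega_j$ are independent uniform directions and the coefficients include the numbers $w_i\|P\xi_i\|$.

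The squared norm of this sum has mean $\sum_jb_j^2$ and second moment at most $3(\sum_jb_j^2)^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Outside an event of probability $Ne^{-cn}$, every $\|P\xi_i\|^2$ is at least $n/6$, and then $\sum_jb_j^2\ge nS/6$. Since $s\ge1/N$,

$$\mathbb EW\ge\frac n{144}(s-Ne^{-cn})\ge cns.$$

Let $\tilde v$ be the $v$-block of any point produced in the iteration. The vector $P\tilde v/\sigma$ has a representation of the same kind, with some coefficient at least $\min_i\|P\xi_i\|/N$. Applying (G4) to that term gives

$$\mathbb E\|\tilde v\|^{-4}\le\sigma^{-4}N^5\,\mathbb E\|P\xi_1\|^{-4}\le\sigma^{-4}N^5.$$

The variable $\mathcal M$ is at most $2r^2$ times a sum of at most three terms $\|\tilde v\|^{-2}$. Cauchy–Schwarz gives (6). ∎

## C. Proof of the One-Step Bound

Since $r\ge1$, Proposition 4.1 follows from

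$$\mathbb E\mathcal M\le\varphi(q)+C\eta^2\,\Pi(N).\tag{7}$$

We distinguish two ranges of the sampling scale.

### C.1. Narrow Sampling: $\rho^2n\le48$

**Step 1: Expansion.** Let $G$ be the event that all the Gaussian vectors of the iteration satisfy $\rho|\xi_r|\le1/16$ and $\rho|\xi_\theta|\le1/16$. Then $\mathbb P(G^c)\le8Ne^{-1/(512\rho^2)}$. Since $\rho^{-2}\ge n/48$, (6) gives

$$\mathbb E[\mathcal M\mathbf 1_{G^c}]\le o(1)\,\rho^2/N.$$

On $G$, every point produced has $v$-block of norm at least $13r/16$. Hence $I=0$ on $G$.

For a small absolute constant $\kappa>0$, put

$$\Delta=2\rho(Z_r+Z'_r)+\kappa\rho^2W,\qquad X=\rho\big(Z_\theta+am+Z'_\theta-\mathbb EZ'_\theta+amb/2\big).$$

Then $\|v^+\|^2\ge r^2(1+\Delta)$, and Lemma B.2 gives $\theta^+\ge r(q+X)$. On $G$, we have $|\Delta|\le1/2$ and $|X|\le1/8+C\rho\sqrt\Lambda\le1$.

Let $\iota=\mathbf 1\{|q|\le5\}$. Monotonicity of $H$ and Taylor's theorem give, on $G$,

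$$\mathcal M\le\frac1{1+\Delta}\,\varphi\Big(\frac{q+X}{\sqrt{1+\Delta}}\Big)\le\varphi(q)-\alpha\Delta+\varphi'(q)X+C_2(\Delta^2+\iota X^2),\tag{8}$$

where $\alpha=\varphi(q)+q\varphi'(q)/2\in[1/2,3]$. To justify the factor $\iota$, note that for $|q|>5$ the argument of $\varphi$ stays in a half-line on which $\varphi$ is constant.

Enlarge $C_2$ so that the right side of (8) is nonnegative for all real $\Delta$ and $X$. We may then take its expectation over the whole space.

The variable $W$ contributes at most $(-\kappa/2+96C_2\kappa^2)\rho^2\,\mathbb EW$. For small $\kappa$, Lemma B.4 bounds this by $-c\rho^2ns$. This negative term absorbs the contribution of $G^c$ and all terms of order $\rho^2s\Lambda$, including $\rho^2m^2b^2$. Lemma B.3 now yields

$$\mathbb E\mathcal M-\varphi(q)\le-c\rho^2ns+C\rho\eta m_v+|\varphi'(q)|\,\rho\Big(\eta m_\theta-\frac{amb}2\Big)+C\rho^2\eta^2m(m_v+\iota m_\theta).\tag{9}$$

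**Step 2: The case $\rho\sqrt n\ge100\eta$.** Consider a sample with $\|\xi\|\le2\sqrt n$. If it lies in $E_v$, or if $\iota=1$ and it lies in $E_\theta$, then its $u$-block has norm at most

$$\eta(5r+3\sigma\sqrt n)\le\sigma\sqrt n/10.$$

By (G2), (G3) and (5), we obtain $m_v+\iota m_\theta\le CNe^{-cn}$. Also $\eta\le\rho\sqrt n$, and $\varphi'(q)=0$ when $\iota=0$. All positive terms in (9) are therefore $o(1)\rho^2ns$. Thus $\mathbb E\mathcal M\le\varphi(q)$.

**Step 3: The case $\rho\sqrt n<100\eta$.** Here $\rho\sqrt n\le1/8$. If $|q|>2$, membership in $E_v$ forces

$$2\|\xi\|\ge\rho^{-1}-\sqrt n,\qquad\text{and hence}\qquad\|\xi\|\ge\sqrt n+\frac1{4\rho}.$$

Then (G2) and (5) give $m_v\le o(1)\rho/N$, so the term $C\rho\eta m_v$ is absorbed. If $|q|\le2$, then $m_v\le m=10|\varphi'(q)|m$. In both cases,

$$\mathbb E\mathcal M-\varphi(q)\le-c\rho^2ns+|\varphi'(q)|\,\rho m\Big(C\eta-\frac{ab}2\Big)+C\rho^2\eta^2m^2.$$

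Fix a sufficiently large absolute constant $C_3\ge1$. If $b>C_3\eta$, the middle term is nonpositive. Moreover $s\ge b>\eta$, so the last term is $O(\rho^2s\Lambda)$ and is absorbed. Again $\mathbb E\mathcal M\le\varphi(q)$.

It remains to treat $b\le C_3\eta$. For a hybrid method, this requires $N\ge1/(C_3\eta)$, because $b=s\ge1/N$. We choose $c_1\le1/(24C_3)$, so that $\Pi(N)=1/\Psi(N)$ in the remaining case.

Using $\rho m\le1$ and $\rho<100\eta/\sqrt n$, we find

$$\mathbb E\mathcal M-\varphi(q)\le C\rho\eta m-c\rho^2ns\le C\eta^2\min\Big\{\frac m{\sqrt n},\frac{m^2}{ns}\Big\}.$$

Since $Ns\le1+C_3N\eta$, (4) gives $m^2\le CN\varepsilon$. It also gives $m^2\le C_1Ns$. Together with $s\ge1/N$, these imply

$$\frac m{\sqrt n}\le C\sqrt{\frac{N\varepsilon}n},\qquad\frac{m^2}{ns}\le C\min\Big\{\frac{N^2\varepsilon}n,\frac Nn\Big\}.$$

The smallest of the three bounds is at most $C/\Psi(N)$. This proves (7) for narrow sampling.

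### C.2. Wide Sampling: $\rho^2n>48$

We show that $\mathbb E\mathcal M\le\varphi(q)$.

**Step 1: Removing the dependence on $v$.** Let $\mathcal B$ be the event that some Gaussian vector has norm above $2\sqrt n$, or that some sample for $f$ has $u$-block of norm at most $\sigma\sqrt n/10$. Then $\mathbb P(\mathcal B)\le CNe^{-cn}$. By (6), $\mathbb E[\mathcal M\mathbf 1_{\mathcal B}]\le o(1)/N$.

Off $\mathcal B$, the samples for $f$ have $v$-block of norm at most $3\sigma\sqrt n$. If $|q|\le7\rho\sqrt n$, their last coordinates are also at most $10\sigma\sqrt n$ in absolute value. On these samples, $f$ therefore agrees with

$$\tilde f=\begin{cases}2\|u\|+a\theta&\text{if }|q|\le7\rho\sqrt n,\\[2pt]\|u\|+\max\{\|u\|,\eta|\theta|\}+a\theta&\text{otherwise.}\end{cases}$$

The choice of formula is determined by the current iterate and parameters.

For the rest of this subsection, all symbols refer to the iteration with $\tilde f$ in place of $f$. Lemma B.1 still applies. Put

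$$\bar S=S+S',\qquad\lambda=\rho^2n\bar S,\qquad X=\rho(Z_\theta+Z'_\theta),\qquad\mu=\mathbb E\min\{\lambda,1\}.$$

Since $\mu\ge1/N$, it suffices to prove

$$\mathbb E\mathcal M\le\varphi(q)-c\mu.\tag{10}$$

**Step 2: Averaging over the $v$-block.** Condition on the $u$- and $\theta$-coordinates of all samples. This fixes the weights, and $v^+\sim\mathcal N(v,(r^2\lambda/n)I)$. Let $\Phi$ be the conditional mean of $r^2H(z^+)$. We claim that

$$\Phi\le6/\lambda,\qquad\Phi\le\varphi(q+X)-c\min\{\lambda,1\}.\tag{11}$$

The first bound follows from $\varphi\le2$ and (G4), because a standard Gaussian vector in the $v$-block has $\mathbb E\|\xi\|^{-2}\le3/n$.

For the second, regard $H$ as a radial function of $v$. Its first radial derivative is at most $-\|v\|^{-3}$, and its second is $O(\|v\|^{-4})$. Its Laplacian is therefore at most $-cn\|v\|^{-4}$.

Let $(V_x)_{0\le x\le\lambda}$ be Brownian motion from $v$ with covariance $(r^2x/n)I$. It avoids the origin almost surely. Jensen's inequality gives $\mathbb E\|V_x\|^{-4}\ge r^{-4}(1+x)^{-2}$. Itô's formula, localization and Fatou's lemma now yield

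$$\Phi\le\varphi(q+X)-c\int_0^\lambda(1+x)^{-2}\,dx,$$

which proves (11).

Under the same conditioning, the $v$-blocks of $x_{k+1/2}$ and $x_{k+1}$ each have the form $v+\gamma\xi$ with $0<\gamma^2\le4r^2\lambda/n$. The radial and perpendicular components of $\xi$ are independent. By Markov's inequality,

$$\mathbb P\big(\|v+\gamma\xi\|\le\tfrac12\big)\le\mathbb P\big(\gamma|\xi_r|\ge\tfrac r2\big)\,\mathbb P\big(\gamma\|P\xi\|\le\tfrac12\big)\le C\min\Big\{\frac{\gamma^2}{r^2},\frac{\gamma^4}{r^4}\Big\}\frac1{n\gamma^2}.$$

Hence $r^2\mathbb EI\le C\mu/n$. It remains to prove $\mathbb E\Phi\le\varphi(q)-c\mu$. Let $\kappa'\in(0,1)$ be a small absolute constant, fixed in Step 5.

**Step 3: The case $\beta>\kappa'\sqrt n$.** By (4), $1-s=m/\beta=o(1)$. Thus $S\ge1/2$ with probability $1-o(1)$. On that event, $\lambda\ge24$ and $\Phi\le1/4$. Since always $\Phi\le2$, we obtain $\mathbb E\Phi\le1/2\le\varphi(q)-\mu/2$.

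**Step 4: The case $|q|>7\rho\sqrt n$.** Off $\mathcal B$, we have $|X|\le4\rho\sqrt n$, and therefore $\varphi(q+X)=\varphi(q)$. By (11), $\mathbb E\Phi\le\varphi(q)-c\mu+\mathbb P(\mathcal B)$. The last term is $o(1)\mu$.

**Step 5: The remaining case.** Now $\beta\le\kappa'\sqrt n$, and $\tilde f$ is linear in $\theta$. Let $\bar w$ be the vector of all weights in the iteration, so that $\|\bar w\|^2=\bar S$. Take all derivatives with respect to the $\theta$-coordinates of the Gaussian vectors. The computation in Lemma A.1 gives, for all three methods,

$$X/\rho=\mathsf D(\bar w)+a\beta(S-S'),\qquad\|\nabla\bar w\|_F\le\beta\sqrt{\bar S},\qquad\|\nabla\bar S\|\le2\beta\bar S.$$

Introduce the cutoff $\chi=\min\{1,(2-\lambda/48)_+\}$. For $\psi\in\{\chi,\chi^2\}$, we have $\|\nabla\psi\|\le8\beta\,\mathbf 1\{48\le\lambda\le96\}$ and

$$\psi X/\rho=\mathsf D(\psi\bar w)+\langle\bar w,\nabla\psi\rangle+a\beta\psi(S-S').$$

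Note that $\rho\sqrt{\bar S}=\sqrt{\lambda/n}$ and $\rho\bar S\le\lambda/\sqrt n$. Apply (G1) with $\psi=\chi^2$ for the mean, and with $\psi=\chi$ for the second moment. This gives

$$|\mathbb E\chi^2X|\le\frac{C\beta}{\sqrt n}\,\mu,\qquad\mathbb E\chi^2X^2\le C(1+\beta^2)\rho^2\,\mathbb E\big[\bar S\,\mathbf 1\{\lambda\le96\}\big]\le\frac{C(1+\beta^2)}n\,\mu.$$

Where $\chi<1$, the first bound in (11) gives $\Phi\le1/8\le\varphi(q)-7/8$. Combine this with the second bound in (11), using the weights $1-\chi^2$ and $\chi^2$. Taylor's theorem gives

$$\Phi\le\varphi(q)-c\min\{\lambda,1\}+\chi^2\big(\varphi'(q)X+CX^2\big).$$

The last term has expectation at most $C(\kappa'+1/n)\mu$. Choosing $\kappa'$ small proves (10), and with it Proposition 4.1. ∎

## D. Proof of the Lower Bound

We prove Theorem 3.3 on the instance (1). Let $I_k$ be the indicator $I$ for the iteration that produces $z_k$, with $I_0=0$. Let $T$ be the first $k$ at which $\|v_k\|<1$ or $I_k=1$. Then $T\le\tau$, and $H(z_T)+I_T\ge1$ when $T<\infty$. Initially, $H(z_0)\le1/8$.

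Use the filtration that contains, at time $k$, the past and the parameters chosen for iteration $k$. Proposition 4.1 holds for every value of those parameters. Hence

$$H(z_{k\wedge T})+I_{k\wedge T}-C\varepsilon^2\sum_{j<k\wedge T}\Pi(N_j)$$

is a supermartingale.

Let $T'$ be the first $k$ with $\sum_{j\le k}\Pi(N_j)>c_1\varepsilon^{-2}$. This is a stopping time. Stopping at $k\wedge T'$ and letting $k\to\infty$ gives

$$\mathbb P(T<\infty,\ T\le T')\le\tfrac18+Cc_1\le\tfrac14$$

for small $c_1$. On the event in the theorem, $\tau$ is finite and $T\le\tau\le T'$. ∎

## E. Proof of the Upper Bound

We prove Theorem 3.4. Set $B=1/8$ for HJ-PPM, and $B^2=\min\{1,N\varepsilon\}/512$ for the splitting methods. For a small absolute constant $\kappa>0$, choose

$$\Gamma=\frac{\sqrt n}B+\frac n{NB^2},\qquad t=\frac{\kappa\varepsilon R}{L\Gamma},\qquad\delta=\frac{tL^2}{B^2}.$$

Then $\beta L=B$ and $\sigma=tL/B$. It suffices to show that $\tau\le C\Gamma\varepsilon^{-2}$ with probability at least $3/4$.

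A splitting iteration is $z^+=z+d_f+d_g$, where each displacement is the output of a step minus its input. By (2), a sampled displacement for $h\in\{f,g\}$ has conditional mean $-t\,\mathbb E\sum_iw_i(1-w_i)\nabla h(y_i)$. An exact or gradient displacement is $-t$ times a subgradient of $g$.

All these subgradients are taken within distance $D=3\sigma\max_i\|\xi_i\|+tL$ of $z$, where the maximum runs over all samples of the iteration. All points produced lie within the same distance. By (G2), $\mathbb ED\le C\sigma\sqrt n$.

If $p\in\partial h(y)$ and $\|y-z\|\le D$, convexity gives

$$\langle p,z-x^*\rangle\ge h(z)-h(x^*)-2LD.$$

Bounding the second moments by (3), we obtain

$$\mathbb E\|z^+-x^*\|^2\le\|z-x^*\|^2-2t\,\mathcal G(z)+Ct^2L^2\Gamma,\tag{12}$$

where

$$\mathcal G(z)=\gamma_f\big(f(z)-f(x^*)\big)+\gamma_g\big(g(z)-g(x^*)\big).$$

Here $\gamma_h=1-\mathbb E\sum_iw_i^2$ for a sampled step, and $\gamma_h=1$ otherwise. For HJ-PPM, the same argument gives (12) with $\mathcal G(z)=(1-s)(F(z)-F(x^*))$.

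Inequality (3) controls these coefficients:

- For HJ-PPM, $s\le e^{1/4}/2<3/4$.
- For HJ-DRS, $\gamma_f$ and $\gamma_g$ are within $8B^2/N\le\varepsilon/64$ of $1-1/N\ge1/2$.
- For the hybrid methods, they are within $2/N\le\varepsilon/64$ of $1$.

Let $T$ be the first $k$ at which $z_k$ is an $(\varepsilon/2)$-solution or $\|z_k-x^*\|>4R$. Before $T$, each of the three cases gives $\mathcal G(z_k)\ge\varepsilon LR/8$. For small $\kappa$, (12) then shows that $\|z_k-x^*\|^2$ decreases in conditional expectation by at least $t\varepsilon LR/8$ per iteration. Consequently,

$$\mathbb ET\le\frac{8\Gamma}{\kappa\varepsilon^2},\qquad\mathbb P(\|z_T-x^*\|>4R)\le\frac1{16}.$$

By Markov's inequality, $T\le128\Gamma/(\kappa\varepsilon^2)$ with probability at least $15/16$.

Finally, $\mathbb ED\le CtL\Gamma=C\kappa\varepsilon R$. For small $\kappa$, the iteration starting at $z_T$ therefore has $2LD\le\varepsilon LR/2$ with probability at least $15/16$. So with probability at least $13/16$, we have $T\le128\Gamma/(\kappa\varepsilon^2)$ and every point produced by that iteration is an $\varepsilon$-solution. ∎

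## F. Proofs of the Corollaries

**Corollary 3.5.** We have

$$N\Psi(N)=n+\sqrt{nN/\varepsilon}+\frac n{N\varepsilon}.$$

The second term is at least $(n/\varepsilon)^{2/3}$ when $N\ge(n/\varepsilon)^{1/3}$, and the third is otherwise. For HJ-DRS, it follows that

$$\Pi(N)\le\frac N{n+(n/\varepsilon)^{2/3}}.$$

If $N\ge c_1/\varepsilon$, the second term is at least $\sqrt{c_1n}/\varepsilon$. For the hybrid methods, it follows that

$$\Pi(N)\le\frac{CN}{n+\sqrt n/\varepsilon}.$$

Summing over iterations and applying Theorem 3.3 proves the lower bounds for rules with $N_k\le e^{c_0n}$.

The budgets in these lower bounds are at most $n\varepsilon^{-3}$, which is at most $e^{c_0n}$ for large $n_0$. A run within such a budget never exceeds the cap. Truncating the sample sizes of an arbitrary rule therefore preserves its successful runs, and the lower bounds hold without the cap.

For the upper bounds, multiply the iteration counts of Theorem 3.4 by the sample sizes in the table. These satisfy $2\le N\le e^n$ and $N\le C/\varepsilon$, so $\sqrt n\le C\Psi(N)$. Substitution in $N\Psi(N)$ gives the stated orders. In the HJ-DRS case $1/\varepsilon\le(n/\varepsilon)^{1/3}$, we use that $\sqrt n/\varepsilon\le n$. ∎

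**Corollary 3.6.** The function $\Psi$ is decreasing, so Theorem 3.3 requires at least $c_1\Psi(N)\varepsilon^{-2}$ iterations of HJ-DRS. For $N\le1/\varepsilon$, we have $n/N\le n/(N^2\varepsilon)$ and $\sqrt n\le\sqrt{n/(N\varepsilon)}$. Theorem 3.4 thus gives a matching bound, which proves item 1.

If $N<c_1/\varepsilon$, then $\Pi(N_k)=0$ at every iteration of a hybrid method. Theorem 3.3 gives $\mathbb P(\tau<\infty)\le1/4$. The last assertion is item 3 of Theorem 3.4. ∎
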